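\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ba}{\boldsymbol{a}}

\begin{document}
\title{Online Learning in Decentralized Resource Sharing with Long-Range Dependent Rewards: A Sharp Threshold for Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized users who share resources with unknown, time-varying, congestion-dependent rewards, and who pay for switching and computation. Tekin and Liu proved logarithmic regret for i.i.d.\ and Markovian rewards, given prior bounds on the suboptimality gap and on the parameters of the chains. We determine how much memory the rewards can have before logarithmic regret becomes impossible. We assume only that the cumulative reward over $t$ slots has bounded bias and variance $O(t^{2H})$, and that the optimal allocation is unique. One distributed algorithm, which needs no statistical information and no user identities, has regret $O(\log T)$ for every $H<2/3$ and $O(T^{2H-4/3}\log^3T)$ for every $H\in(2/3,1)$. For any positive switching cost, neither the threshold $2/3$ nor the exponent $2H-4/3$ can be improved, even by a centralized algorithm. The dependence of the logarithmic term on the gap is also optimal up to logarithmic factors.
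\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandits, distributed learning, resource sharing, long-range dependence, switching costs, regret
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

This paper studies $M$ users who must learn, without a central controller, how to spread themselves over $K$ resources. The reward of a user depends on the state of its resource and on how many users have chosen it. A user sees only its own reward and this number. Performance is measured by the regret against the best static allocation, with switching and computation costs added.

Tekin and Liu \cite{TL} showed that their algorithm DLOE has logarithmic regret in this problem when the optimal allocation is unique and the states are i.i.d.\ or form finite Markov chains \cite[Theorems 1 and 2]{TL}. DLOE is given a lower bound on the suboptimality gap, bounds on the parameters of the chains, and a separate exploration sequence for each user.

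A standard application is opportunistic spectrum access, where the state of a channel reflects the traffic of other systems. Network traffic often has heavy-tailed busy and idle periods \cite{WTSW}. The variance of a sum over $t$ slots then grows like $t^{2H}$, with Hurst exponent $H>1/2$. For such rewards even the complete history up to time $t$ can be misleading with probability of order $t^{2H-2}$, which is far above $1/t$. The usual proofs of logarithmic regret need an error probability of order $1/t$, and no amount of exploration provides it.

We show that logarithmic regret survives nevertheless, up to a sharp threshold. We give an algorithm for anonymous users who know only $K$, and prove in Theorem \ref{thm:main} that its regret is
\begin{equation}\label{eq:rates}
R(T)=\begin{cases}
O(\log T), & H<2/3,\\
O(\log^4T), & H=2/3,\\
O(T^{2H-4/3}\log^3T), & 2/3<H<1.
\end{cases}
\end{equation}
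Both reward models of \cite{TL} have $H=1/2$. Theorem \ref{thm:lower} gives a lower bound of order $T^{2H-4/3}/\log^{2/3}T$ for every algorithm that pays for switching. It also shows that no algorithm can avoid spending order $T^{2H-1}$ slots in suboptimal allocations. For $1/2<H<2/3$, our regret is therefore logarithmic although the number of suboptimal slots can be polynomial, and no argument that counts such slots could prove (\ref{eq:rates}).

The idea is that a misleading history need not be costly. If a suboptimal allocation has really been ahead, users who followed it have collected its lead, and they can afford to give that lead back. Our algorithm monitors the lead at a rate that rises as the lead shrinks. It falls back on a worst-case strategy when the lead is almost gone. Being misled until time $t$ then costs order $t^{2/3}$ instead of $t$, and $t^{2/3}\cdot t^{2H-2}=t^{2H-4/3}$.

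Section \ref{sec:related} reviews earlier work and Section \ref{sec:model} sets up the problem. Section \ref{sec:alg} presents and analyzes the algorithm, and Section \ref{sec:specific} adapts it to user-specific rewards. Lower bounds are proved in Section \ref{sec:lower}. Sections \ref{sec:disc} and \ref{sec:conc} discuss the results and conclude.

\section{Related work}\label{sec:related}

Most work on multi-player bandits concerns i.i.d.\ rewards that vanish under collisions; see the survey \cite{BPsurvey}. In that model, collisions can be used to send messages \cite{SIC}, and one player can explore for all the others \cite{DPE}. We use both ideas, with congestion levels in place of collisions. For i.i.d.\ user-specific rewards that stay positive under collisions, \cite{MV} obtains regret $O(\log^{1+\epsilon}T)$ without congestion feedback.

For restless Markovian rewards, \cite{TL2,LLZ} obtain logarithmic weak regret given bounds on the parameters of the chains. Without such bounds, \cite{LLZ} comes arbitrarily close to logarithmic order. Beyond Markov chains, single-player bandits have been studied under $\varphi$-mixing \cite{AR,GK} and under a more general condition that allows slow polynomial rates, known to the learner \cite{ZBC}. These conditions bound the influence of the past uniformly over histories, which yields exponential concentration, and the analyses bound the number of suboptimal plays. Neither step is available under our assumption.

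Our method is closest to work on algorithms for both stochastic and adversarial rewards. Sampling apparently inferior arms at a decaying rate, and falling back on an adversarial algorithm when a test fails, goes back to \cite{BS,AC}. In \cite{SS}, polylogarithmic regret is obtained on fixed sequences with a persistent cumulative gap, for one player without switching costs. With switching costs the worst-case regret is of order $T^{2/3}$ up to logarithms \cite{DDKP}; see also \cite{Gan}. Improving on \cite{RSC}, the algorithm of \cite{AAKL} attains this rate together with $O(\Delta^{-2}\log T)$ regret, for a known horizon, when one arm is better in expectation by $\Delta$ in every round. Given the past, this condition can fail already for Markovian rewards.

We also borrow the alternation between following the leader and exponential weights \cite{FlipFlop}, exploration at random slots of a block \cite{AK}, and drift analysis with exponential potentials \cite{Hajek}. Our lower bounds place the multi-scale random walk of \cite{DDKP} inside an infinite-server process of the kind used to model long-range dependence \cite{Cox}. To our knowledge, the threshold and the rates in (\ref{eq:rates}) are new even for a single user.

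\section{Problem formulation and preliminaries}\label{sec:model}

There are $M\ge1$ users and $K\ge2$ resources. In slot $t$ each user selects one resource. If $n$ users select resource $k$, whose state is $s^k_t$, each of them receives
\[
X_t(k,n)=r_k(s^k_t,n)\in[0,1]
\]
and observes this reward and $n$. The process $X=(X_t)_{t\ge1}$ is not affected by the users, and it may be dependent across time and across resources. The users share the slot counter and the numbering of the resources. They have private randomness independent of $X$, and no other means of communication. \emph{Time $t$} means the end of slot $t$.

Let $\mathcal N$ be the set of allocations $\bn=(n_1,\dots,n_K)$ of nonnegative integers with sum $M$, and let $N=|\mathcal N|=\binom{M+K-1}{K-1}$. Given mean rewards $\mu_{k,n}\in[0,1]$, put
\[
v(\bn)=\sum_kn_k\mu_{k,n_k},\qquad
y_t(\bn)=\frac1M\sum_kn_kX_t(k,n_k),\qquad
D_t(k,n)=\sum_{t'\le t}\big(X_{t'}(k,n)-\mu_{k,n}\big),
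\]
where terms with $n_k=0$ are omitted. Our first assumption is Assumption 1 of \cite{TL}.

\begin{assumption}\label{as:unique}
The function $v$ has a unique maximizer $\bn^*$.
\end{assumption}

Write $v^*=v(\bn^*)$, $\Delta_{\min}=\min_{\bn\ne\bn^*}(v^*-v(\bn))$ and $\delta=\Delta_{\min}/M\in(0,1]$.

\begin{assumption}\label{as:H}
There are $H\in[1/2,1)$ and finite $V,B_0$ such that, for all $t,k,n$,
\[
E[D_t(k,n)^2]\le Vt^{2H},\qquad |E[D_t(k,n)]|\le B_0 .
\]
\end{assumption}

I.i.d.\ states satisfy this with $H=1/2$. So do finite irreducible aperiodic Markov chains with any initial law, because they converge geometrically. Stationary rewards whose covariance at lag $g$ is $O(g^{2H-2})$, with $H>1/2$, satisfy it with $B_0=0$.

Let $\bn(t)$ be the allocation in slot $t$. Let $m_{swc}(T)$ and $m_{cmp}(T)$ be the total numbers of switches and of optimizations over $\mathcal N$ by time $T$. The regret with costs, as in \cite{TL}, is
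\[
R(T)=Tv^*-E\Big[M\sum_{t\le T}y_t(\bn(t))\Big]+C_{swc}E[m_{swc}(T)]+C_{cmp}E[m_{cmp}(T)].
\]
We also use the regret on a given reward sequence,
\[
\tilde R(T)=E\Big[M\sum_{t\le T}\big(y_t(\bn^*)-y_t(\bn(t))\big)+C_{swc}m_{swc}(T)+C_{cmp}m_{cmp}(T)\,\Big|\,X\Big].
\]
Assumption \ref{as:H} gives $R(T)\le E[\tilde R(T)]+MB_0$.

Logarithms are natural. The letter $c$ denotes positive absolute constants, and $c_H$ positive constants that depend only on $H$. Their values may change from line to line. We use the following standard facts \cite{CBL,LS}.

\begin{lemma}\label{lem:tools}
(a) (Hoeffding, Azuma) If $\zeta$ has mean zero and lies in an interval of length $2\ell$, then $E[e^{\lambda\zeta}]\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$. A sum of $q$ variables that have these properties conditionally on the past is at most $-x$ with probability at most $e^{-x^2/(2q\ell^2)}$, for $x>0$.

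(b) (Ville) A nonnegative supermartingale started at $\Lambda_0$ ever reaches the level $x>0$ with probability at most $\Lambda_0/x$.

(c) (Exponential weights) Let $g_1,\dots,g_q\in[0,1]^N$ and $\eta=\sqrt{8\log N/q}$. Let $w_i$ be the probability vector proportional to $\exp(\eta\sum_{i'<i}g_{i'})$. For every $q'\le q$ and every coordinate $a$,
$\sum_{i\le q'}(g_i(a)-\langle w_i,g_i\rangle)\le\sqrt{(q/2)\log N}$.

(d) (Pinsker, Bretagnolle--Huber) If $\kappa=\mathrm{KL}(P\|P')$, then every event $\mathcal E$ satisfies
$P(\mathcal E)+P'(\mathcal E^c)\ge\max\{1-\sqrt{\kappa/2},\,e^{-\kappa}/2\}$.
\end{lemma}

\section{A distributed algorithm for user-independent rewards}\label{sec:alg}

We call our algorithm \emph{Distributed Learning with Lead Monitoring} (DLLM). It uses the quantities
\[
F=5KM,\qquad A=25+\log N,\qquad m(t)=\lceil Ft^{1/3}\rceil .
\]
Note that $F\ge10$ and $\log N\le F$. In the analysis we write
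\[
\Gamma=(3+C_{swc})MF+2C_{cmp}.
\]

\subsection{Definition of DLLM}

\emph{Initialization.} In slot 1 all users select resource 1 and thus learn $M$. Then, while $j\ge1$ users have no rank, each of them selects resource 2 with probability $1/j$, and all other users select resource 1. Everyone can deduce how many users chose resource 2. If exactly one did, that user takes rank $M-j+1$. This has probability $(1-1/j)^{j-1}\ge1/e$. The user of rank 1 is the \emph{coordinator} and the others are \emph{followers}.

Once ranked, all users wait on resource 1 until time $\rho_1$, the larger of $8F^2$ and the time at which ranking ends. Thus $E[\rho_1]\le8F^2+1+eM\le9F^2$. To \emph{hold} an allocation $\bn$, the first $n_1$ ranks select resource 1, the next $n_2$ select resource 2, and so on.

\emph{Calls.} While a commonly known allocation is held, the coordinator can \emph{call} the followers by visiting resources $1,\dots,K$ in $K$ consecutive slots. The followers stay in place. A follower on a resource $k$ other than the coordinator's first sees an unexpected count in the $k$th slot of the call. A follower on the coordinator's resource first sees one in the first slot, or in the second if that resource is resource 1. Hence every follower knows when the call ends.

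\emph{Blocks.} The coordinator chooses the length $\ell\ge2F$ and the allocation $\bn_B$ of each block $B$. The block has four parts.
\begin{enumerate}
\item A call, followed by an announcement of $\bn_B$ in $M+K-1$ bits: $n_1$ ones, a zero, $n_2$ ones, and so on. The followers sit on resource 1. The coordinator joins them to send a one and selects resource 2 to send a zero.
\item The users hold $\bn_B$ for a number of slots that the coordinator draws uniformly from $\{0,\dots,\ell-F-1\}$.
\item A call, followed by a \emph{sweep} through the $KM$ pairs $(k,n)$ in a fixed order. In the slot for $(k,n)$, ranks $1,\dots,n$ select $k$ and the others select $(k\bmod K)+1$. The coordinator records its reward $\hat X_B(k,n)$.
\item The users hold $\bn_B$ until the block ends.
\end{enumerate}
The two kinds of call alternate, so the followers always know what comes next and never need $\ell$. The coordinator forms the estimates
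\[
\hat y_B(\bn)=\frac{\ell}{M}\sum_kn_k\hat X_B(k,n_k)\in[0,\ell].
\]

\emph{Rounds.} Blocks are grouped into rounds as in Figure \ref{fig:alg}, and the first round starts at time $\rho_1$. The score $S$ is a sum of one term per resource. Drawing an allocation in step 2, or finding the two largest scores in step 3, therefore takes $O(KM^2)$ arithmetic operations by dynamic programming. We charge $C_{cmp}$ for each.

\begin{figure}[ht]
\fbox{\begin{minipage}{0.95\columnwidth}
One round of DLLM, started at time $\rho$ (coordinator)
\begin{enumerate}
\item Discard all earlier data. From now on, $S(\bn)$ is the sum of $\hat y_B(\bn)$ over the completed blocks of this round. Put $m=m(\rho)$, $q=\lceil\rho/m\rceil$ and $\eta=\sqrt{8\log N/q}$.
\item Play $q$ \emph{hedging blocks} of length $m$. Draw the allocation of each with probabilities proportional to $\exp(\eta S(\bn)/m)$.
\item \emph{Check.} Let $t$ be the current time. Let the \emph{leader} $\bb$ maximize $S$, and let $G=S(\bb)-\max_{\bn\ne\bb}S(\bn)$ be its \emph{lead}. Put $\ell=\lfloor G^2/(At)\rfloor$.
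\item If $\ell\ge m(t)$, the check passes: play an \emph{exploitation block} of length $\ell$ with allocation $\bb$, and return to step 3. Otherwise start a new round at time $t$.
\end{enumerate}
\end{minipage}}
\caption{Pseudocode of DLLM}\label{fig:alg}
\end{figure}

\subsection{Analysis of the regret of DLLM}

In this subsection and the next, the reward sequence is fixed, and expectations refer to the users' randomization.

Since $\rho\ge8F^2$, we have $2F\le m\le\rho$ and $\rho\le qm\le2\rho$. At a check time $t$ all scores lie in $[0,t]$, so
\begin{equation}\label{eq:short}
A\ell\le G\le t .
\end{equation}
A block changes the difference of two scores by at most $\ell$. Hence after an exploitation block the leader is unchanged and its lead is positive.

\begin{lemma}\label{lem:block}
In a block $B$, the users hold $\bn_B$ in all but at most $F$ slots and make at most $MF$ switches. Given the past and $\bn_B$, every $\bn$ satisfies
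\[
\Big|E[\hat y_B(\bn)]-\sum_{t\in B}y_t(\bn)\Big|\le F .
\]
\end{lemma}
\begin{IEEEproof}
Parts 1 and 3 take $3K+M-1+KM\le F-2$ slots. Switches occur only in these slots and in the slot that follows each of the two parts. Each pair $(k,n)$ is sampled at a uniform slot of a set of $\ell-F$ slots of $B$. Let $\bar x$ be its average reward on that set. Then $\ell\bar x-\sum_{t\in B}X_t(k,n)$ equals $F\bar x$ minus the rewards of the other $F$ slots, so it lies in $[-F,F]$. Average with the weights $n_k/M$.
\end{IEEEproof}

Define the \emph{charge} by time $x$ as
\[
Q(x)=\#\{\text{exploitation blocks started by time }x\}+2\sum_{\text{round starts }\rho\le x}\rho^{2/3}.
\]

\begin{lemma}\label{lem:account}
We always have $Q(x)\le7x^{2/3}$, and
\[
\tilde R(T)\le9F\Gamma+\Gamma E[Q(T)] .
\]
\end{lemma}
\begin{IEEEproof}
An exploitation block started at time $t$ has $10t^{1/3}\le\ell\le t$, so it increases $t^{2/3}$ by at least 1. At most $x^{2/3}$ such blocks start by time $x$. Successive round starts at least double, so the sum in $Q(x)$ is at most $x^{2/3}/(1-2^{-2/3})\le3x^{2/3}$. This proves the first claim.

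Initialization costs at most $(1+C_{swc})ME[\rho_1]\le9F\Gamma$. Attribute each computation to the block that follows it, so that a block has at most two. Whether a block ends by time $T$ is known when it starts. By Lemma \ref{lem:block}, a block that does so contributes, in conditional expectation, at most
\[
\Gamma+M\,E[\hat y_B(\bn^*)-\hat y_B(\bn_B)] .
\]
In a hedging block, $\bn_B$ is drawn from a distribution $w_B$ independently of the sweep time, so $\hat y_B(\bn_B)$ may be replaced by $\langle w_B,\hat y_B\rangle$. A block cut off at $T$ contributes at most $\Gamma+M\ell\,I(\bn_B\ne\bn^*)$.

Consider one round and set aside the terms $\Gamma$. Let $S$ be the score after its last block completed by time $T$. Let $\bb$ be the allocation of its exploitation blocks, or $\bn^*$ if none has started. The completed blocks contribute $M$ times
\[
\big[S(\bn^*)-S(\bb)\big]+\sum_{B\text{ hedging}}\big(\hat y_B(\bb)-\langle w_B,\hat y_B\rangle\big).
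\]
The bracket is zero if $\bb=\bn^*$, and is at most $-G$ otherwise. By (\ref{eq:short}) it pays for a cut-off exploitation block. By Lemma \ref{lem:tools}(c), the sum is at most
\[
\sqrt{m\cdot qm\cdot(\log N)/2}\le\sqrt{2F\rho^{1/3}\cdot2\rho\cdot F/2}\le2F\rho^{2/3}.
\]
A cut-off hedging block adds at most $Mm\le2MF\rho^{2/3}$. Finally $q\le2\rho^{2/3}/F$, so $4MF\rho^{2/3}+q\Gamma\le2\Gamma\rho^{2/3}$. What remains is $\Gamma$ for each exploitation block.
\end{IEEEproof}

This proof uses no property of $\bn^*$. Thus, on every reward sequence, DLLM has regret at most $9F\Gamma+7\Gamma T^{2/3}$ against every static allocation.

\subsection{Analysis of regret for a fixed reward sequence}

Let Assumption \ref{as:unique} hold, and define the increasing function
\[
h(t)=\frac{\delta t}{640\log t},\qquad t\ge3 .
\]
The \emph{settling time} $\tau$ is the least integer $x\ge3$ such that $|D_t(k,n)|\le h(t)$ for all $t\ge x$ and all $(k,n)$. It is infinite if there is no such $x$. Let $t_*$ be the least integer $x\ge100$ such that
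\begin{equation}\label{eq:tstar}
\sqrt{2AF}\,t^{2/3}\le h(t)\quad\text{for all }t\ge x .
\end{equation}
It is bounded by a polynomial in $K$, $M$ and $1/\delta$. Until Theorem \ref{thm:path}, assume $\tau<\infty$, condition on the initialization, and put $\tau_0=\max\{\tau,t_*,\rho_1\}$.

A failed check has $G^2<At\,m(t)\le2AFt^{4/3}$. Hence
\begin{equation}\label{eq:fail}
\text{a check at time }t\ge\tau_0\text{ can fail only if }G<h(t).
\end{equation}
For $\bn\ne\bn^*$ define
\[
Y(\bn)=S(\bn^*)-S(\bn),\qquad
d_t(\bn)=\sum_{t'\le t}\Big(y_{t'}(\bn^*)-y_{t'}(\bn)-\frac{v^*-v(\bn)}{M}\Big).
\]
Then $|d_t(\bn)|\le2h(t)$ for $t\ge\tau_0$. Consider an exploitation block started at or after $\tau_0$, or a hedging block of a round started at or after $\tau_0$. Its length is $\ell\ge Ft_*^{1/3}$, so (\ref{eq:tstar}) gives $2F\le\delta\ell/10$. By Lemma \ref{lem:block},
\begin{equation}\label{eq:drift}
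\text{the increment of }Y(\bn)-d_t(\bn)\text{ over the block is at least }0.9\,\delta\ell+\zeta(\bn).
\end{equation}
Here $\zeta(\bn)$ is the centered increment of $Y(\bn)$. Given the past, it has mean zero and lies in an interval of length $2\ell$.

Call a check time $t$ \emph{good} if the leader is $\bn^*$ and $G\ge\delta t/4$. By (\ref{eq:fail}), a good check at $t\ge\tau_0$ passes.

\begin{lemma}\label{lem:fresh}
Given that a round starts at $\rho\ge\tau_0$, its first check time is good with probability at least $1-\rho^{-2}$.
\end{lemma}
\begin{IEEEproof}
This time is $t_0=\rho+qm\le2qm$. By (\ref{eq:tstar}), $q\ge\rho^{2/3}/(2F)\ge640^2A\delta^{-2}\log^2\rho$. By Lemma \ref{lem:tools}(a), the probability that $\sum\zeta(\bn)\le-0.3\,\delta qm$ for some $\bn$ is at most $Ne^{-0.045\delta^2q}\le\rho^{-2}$. Outside this event, (\ref{eq:drift}) gives
\[
Y(\bn)\ge0.6\,\delta qm-4h(t_0)\ge\delta qm/2\ge\delta t_0/4
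\]
for every $\bn\ne\bn^*$.
\end{IEEEproof}

For a check time $t_0\ge\tau_0$, the \emph{run from $t_0$} is the remainder of the current round. Let $t_e\le\infty$ be the time at which it ends. Its charge $J$ is the number of its exploitation blocks started by time $T$, plus $2t_e^{2/3}$ if $t_e\le T$. The next three lemmas are conditional on the past at $t_0$.

\begin{lemma}\label{lem:wrong}
If the check at $t_0$ passes with a leader $\bb\ne\bn^*$, then $E[J]\le28(t_0/\delta)^{2/3}$.
\end{lemma}
\begin{IEEEproof}
By (\ref{eq:drift}), $Y(\bb)-d_t(\bb)-\delta t/2$ is a submartingale along the check times of the run. It starts at or above $-2t_0$. At each of these times, including $t_e$, we have $Y(\bb)<0$ and $|d_t(\bb)|\le\delta t/4$, so its value is at most $-\delta t/4$. Stopping after a bounded number of blocks and using monotone convergence gives $E[t_e]\le8t_0/\delta$. Now use $J\le Q(t_e)\le7t_e^{2/3}$ and Jensen's inequality.
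\end{IEEEproof}

The main step concerns runs whose leader is $\bn^*$. We must show that they use few blocks and rarely end. Suppose that the check at $t_0$ passes with leader $\bn^*$ and lead $G_0$. At each check time $t$ of the run, including $t_e$, and for $\bn\ne\bn^*$, define
\begin{gather*}
\theta=t-t_0+\min\{G_0/\delta,t_0\},\qquad Z(\bn)=Y(\bn)-d_t(\bn)+2h(t),\\
u(\bn)=\frac{A\delta\theta}{8Z(\bn)},\qquad
\Psi=\sum_{\bn\ne\bn^*}e^{u(\bn)},\qquad \Lambda=\Psi\,\theta^{-3A}.
\end{gather*}
Here $G=\min_{\bn\ne\bn^*}Y(\bn)>0$ and $Y(\bn)\le Z(\bn)\le Y(\bn)+4h(t)$. Writing $u_{\max}=\max_{\bn}u(\bn)$, we get
\begin{equation}\label{eq:umax}
Z(\bn)\ge G,\qquad u_{\max}\ge\frac{A\delta\theta}{8(G+4h(t))}.
\end{equation}
We also have $G\le\theta\le t$, because this holds at $t_0$ and a block raises $G$ by at most $\ell$. At $t_0$ we have $u(\bn)\le A/8$ and $\theta\ge1$, so $\Lambda\le Ne^{A/8}\le e^{2A}$.

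\begin{lemma}\label{lem:potential}
For each block of such a run, the value $\Lambda'$ at its end satisfies, given the past,
\[
E[\Lambda']\le\Lambda\exp\Big(-\frac{\ell u_{\max}^2}{4A\theta}\Big).
\]
\end{lemma}
\begin{IEEEproof}
Fix $\bn\ne\bn^*$ and drop it from the notation. Primes denote values at the end of the block. By (\ref{eq:short}), (\ref{eq:umax}) and the definitions of $\ell$ and $u$,
\begin{equation}\label{eq:rel}
\frac{\ell}{Z}\le\frac1A,\qquad\frac{\ell}{\theta}\le\frac1A,\qquad\frac{\ell}{Z^2}\le\frac1{A\theta},\qquad\frac{\delta}{Z}=\frac{8u}{A\theta}.
\end{equation}
Put $x=(\zeta+\delta\ell/2)/Z$ and $\bar u=u(1+\ell/\theta)\in[u,2u]$. Then $|x|\le2.5\ell/Z\le0.1$. By (\ref{eq:drift}) and the monotonicity of $h$, we have $Z'\ge Z(1+x)$, so
\[
u'\le\frac{\bar u}{1+x}\le\bar u(1-x+2x^2).
\]
Lemma \ref{lem:tools}(a) and (\ref{eq:rel}) give
\begin{align*}
\log E[e^{u'}]
&\le\bar u-\frac{\bar u\delta\ell}{2Z}+\frac{12.5\,\bar u\ell^2}{Z^2}+\frac{\bar u^2\ell^2}{2Z^2}\\
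&\le u+\frac{\ell}{\theta}\Big(u-\frac{4u^2}{A}+\frac{25u}{A}+\frac{2u^2}{A}\Big)
\le u+\frac{\ell}{\theta}\Big(A-\frac{u^2}{A}\Big).
\end{align*}
The last step uses $A\ge25$ and $2u\le A+u^2/A$.

Now sum over $\bn$, and put $p(\bn)=e^{u(\bn)}/\Psi$. By (\ref{eq:rel}), $\ell u^2/(A\theta)\le\delta^2/64\le1$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
\[
E[\Psi']\le\Psi\exp\Big(\frac{A\ell}{\theta}-\frac{\ell}{2A\theta}\sum_{\bn}p(\bn)u(\bn)^2\Big).
\]
The mean $\sum pu$ equals $\log\Psi$ minus the entropy of $p$, so it is at least $u_{\max}-\log N\ge u_{\max}-A$. Hence
$\sum pu^2\ge(u_{\max}-A)_+^2\ge u_{\max}^2/2-A^2$, and
\[
E[\Psi']\le\Psi\exp\Big(\frac{3A\ell}{2\theta}-\frac{\ell u_{\max}^2}{4A\theta}\Big).
\]
The lemma follows because $(\theta'/\theta)^{3A}=(1+\ell/\theta)^{3A}\ge\exp(3A\ell/(2\theta))$.
\end{IEEEproof}

\begin{lemma}\label{lem:right}
If the check at $t_0$ passes with leader $\bn^*$, then
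\[
E[J]\le cA\delta^{-2}\log(2T)+c\,t_0^{2/3}.
\]
If $t_0$ is good, the last term can be omitted, and $P(t_e<\infty)\le t_0^{-12}$.
\end{lemma}
\begin{IEEEproof}
Call a check time of the run \emph{early} if $\theta<t/4$. Call any other check time \emph{low} if $G<h(t)$, and \emph{regular} if $G\ge h(t)$. Early times are smaller than $2t_0$, and there are none if $t_0$ is good. By (\ref{eq:fail}), a finite $t_e$ is early or low.

At a low time, (\ref{eq:umax}) gives $u_{\max}\ge A\delta t/(160h(t))=4A\log t$, so $\Lambda\ge t^A$. By Lemmas \ref{lem:potential} and \ref{lem:tools}(b), for $x\ge t_0\ge100$,
\[
P(\text{some low time is at least }x)\le e^{2A}x^{-A}\le x^{-12}.
\]
This proves the claim about $t_e$. It also shows that the supremum $\sigma$ of the low times, taken as 0 if there are none, has $E[\sigma]\le1$.

At a regular time the check passes, $\ell\ge G^2/(2At)$, and $u_{\max}\ge A\delta\theta/(40G)$. Therefore
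\[
\frac{\ell u_{\max}^2}{4A\theta}\ge\frac{\delta^2\theta}{12800\,t}\ge\frac{\delta^2}{51200}.
\]
By Lemma \ref{lem:potential} and Jensen's inequality, $\log\Lambda$ is a supermartingale, and it drops by at least this amount in conditional expectation after each regular time. We may assume $t_0\le T$, since otherwise $J=0$. Stop at $t_e$ or at the first check time after $T$, whichever is earlier. At that time $\theta\le2T$ and $\Psi\ge1$, so $\log\Lambda\ge-3A\log(2T)$. Initially $\log\Lambda\le2A$. Hence the number $J_0$ of regular times up to $T$ satisfies
\[
E[J_0]\le51200\,\delta^{-2}\big(2A+3A\log(2T)\big).
\]
Finally $J\le J_0+Q(\sigma)+Q(2t_0)$, and the last term is not needed if $t_0$ is good. Apply $Q(x)\le7x^{2/3}$.
\end{IEEEproof}

These lemmas yield a bound that needs no probabilistic assumption on the rewards.

\begin{theorem}\label{thm:path}
Under Assumption \ref{as:unique}, for every reward sequence and every $T\ge1$, DLLM satisfies
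\[
\tilde R(T)\le c\,\Gamma\Big(\frac{A}{\delta^2}\log(2T)+\delta^{-2/3}\min\{T,\tau\}^{2/3}\Big)+C_0,
\]
where $C_0=c\,\Gamma\delta^{-2/3}(t_*+F^2)^{2/3}$.
\end{theorem}
\begin{IEEEproof}
If $\tau=\infty$, Lemma \ref{lem:account} suffices. Otherwise consider a run from any check time $t_0\ge\tau_0$. If the check fails, then $J\le2t_0^{2/3}$. With Lemmas \ref{lem:wrong} and \ref{lem:right}, in all cases
\begin{equation}\label{eq:anyrun}
E[J]\le cA\delta^{-2}\log(2T)+c(t_0/\delta)^{2/3}.
\end{equation}
Now let $t_0$ be the first check time at or after $\tau_0$. The first check of the algorithm occurs by time $3\rho_1$, and consecutive check times differ by a factor of at most 3. So $t_0\le3\tau_0$. The charge $Q(T)$ is at most the sum of $Q(t_0)$, the charge of the run from $t_0$, and the charges of the runs from the first check times of all later rounds.

Condition on a later round starting at $\rho$. Its first check occurs by time $3\rho$. By Lemma \ref{lem:fresh}, Lemma \ref{lem:right} and (\ref{eq:anyrun}), its run has expected charge at most
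\[
cA\delta^{-2}\log(2T)+c\rho^{-2}(3\rho/\delta)^{2/3}\le cA\delta^{-2}\log(2T).
\]
Another round follows with probability at most $\rho^{-2}+\rho^{-12}\le1/2$. The expected number of later rounds is thus at most 2. Using also $Q(T)\le7T^{2/3}$, we obtain
\[
E[Q(T)]\le cA\delta^{-2}\log(2T)+c\min\{T,\tau_0/\delta\}^{2/3}.
\]
Average over the initialization, using $E[\rho_1]\le9F^2$, and apply Lemma \ref{lem:account}.
\end{IEEEproof}

\subsection{Analysis of regret for the long-range dependent problem}

It remains to bound the tail of the settling time.

\begin{lemma}\label{lem:tail}
Under Assumptions \ref{as:unique} and \ref{as:H}, every integer $x\ge3$ satisfies
\[
P(\tau>x)\le c_HKMV\delta^{-3}x^{2H-2}\log^3x .
\]
\end{lemma}
\begin{IEEEproof}
Fix $(k,n)$. Place a grid of spacing $\lceil h(x)/2\rceil$ in $[x,2x)$, starting at $x$. It has at most $3x/h(x)$ points, and every integer in the interval is within $h(x)/2$ of one of them. We have $|D_{t+1}-D_t|\le1$. So if $|D_t|>h(t)$ for some $t\in[x,2x)$, then $|D_{t'}|>h(x)/2$ at some grid point $t'$. By Markov's inequality this has probability at most
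\[
\frac{3x}{h(x)}\cdot\frac{4V(2x)^{2H}}{h(x)^2}\le cV\delta^{-3}x^{2H-2}\log^3x .
\]
Sum over the $KM$ pairs and the intervals $[2^ix,2^{i+1}x)$, $i\ge0$. The series converges because $H<1$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:unique} and \ref{as:H}, if all users run DLLM, then for every $T\ge1$,
\[
R(T)\le c\,\Gamma A\frac{M^2}{\Delta_{\min}^2}\log(2T)
+\frac{c_H\Gamma KMV}{\delta^{11/3}}\sum_{t=3}^{T}t^{2H-7/3}\log^3t+c\,C_0+MB_0 .
\]
In particular (\ref{eq:rates}) holds. For $H<2/3$ the sum is bounded, and the coefficient of $\log T$ does not depend on $H$, $V$ or $B_0$.
\end{theorem}
\begin{IEEEproof}
Since $(t+1)^{2/3}-t^{2/3}\le t^{-1/3}$,
\[
E\big[\min\{T,\tau\}^{2/3}\big]\le3+\sum_{t=3}^Tt^{-1/3}P(\tau>t).
\]
Combine this with Lemma \ref{lem:tail}, Theorem \ref{thm:path} and $R(T)\le E[\tilde R(T)]+MB_0$.
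\end{IEEEproof}

\section{A distributed algorithm for user-specific rewards}\label{sec:specific}

In the second model of \cite{TL}, user $i$ receives $X^i_t(k,n)=r^i_k(s^k_t,n)$. There is no congestion feedback. The users know $M$ and their own indices, and each broadcast adds $C_{com}$ to the regret.

Replace $\mathcal N$ by the $N=K^M$ assignments of users to resources, let $y_t$ be the average reward of the users, and take $F=5KM^2$ and $\rho_1=8F^2$. User 1 coordinates. At the start of a block it broadcasts the assignment, the length and the random sweep time. The sweep has one slot for each triple $(i,k,n)$, in which user $i$ and exactly $n-1$ others select $k$. At the end of the block every user reports its samples, and $\hat y_B$ is $\ell$ times the average of the samples that correspond to an assignment. The rounds are unchanged.

\begin{theorem}\label{thm:specific}
Suppose that the optimal assignment is unique and that Assumption \ref{as:H} holds for every triple $(i,k,n)$. Then Theorem \ref{thm:main} holds for this algorithm, with the new $F$ and $N$, with $(M+1)C_{com}$ added to $\Gamma$, and with $KM^2V$ in place of $KMV$.
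\end{theorem}
\begin{IEEEproof}
We still have $F\ge10$ and $\log N\le F$. Each triple is sampled at a uniform slot of a set of $\ell-F$ slots, so Lemma \ref{lem:block} holds. A block uses at most $M+1$ broadcasts. The value $y_t$ is still a convex combination of rewards, so $|d_t|\le2h(t)$ after the settling time. The proof of Theorem \ref{thm:path} uses nothing else about the model. The union bound in Lemma \ref{lem:tail} now has $KM^2$ terms.
\end{IEEEproof}

\section{Lower bounds}\label{sec:lower}

The bounds in this section hold for all $K\ge2$ and $M\ge1$. They apply to every algorithm, including centralized ones that see the observations of all users. We assume $C_{swc}>0$.

Let $\Phi$ be the standard normal distribution function. For a sign $\chi\in\{-1,+1\}$, take the states and rewards
\[
s^1_t=W_t,\qquad s^2_t=W_t+\chi\epsilon_t,\qquad X_t(k,M)=\frac{1+\Phi(s^k_t)}2\quad(k=1,2),
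\]
and let every other pair have reward $1/4$. The process $(W_t,\epsilon_t)$ will be stationary, with $0\le\epsilon_t\le1$ and a law that does not depend on $\chi$. Subscripts $-$ and $+$ refer to the two instances.

Let $\ba^k$ be the allocation with all users on resource $k$. In every slot, $\ba^1$ is best if $\chi=-1$ and $\ba^2$ is best if $\chi=+1$. The regret is therefore the expectation of a sum of nonnegative losses and costs. When $|W_t|\le2$, every other allocation loses at least $c_1\epsilon_t$ per user, where $c_1=\Phi'(3)/2$.

Let $b_t\in\{1,2\}$ indicate which of $\ba^1,\ba^2$ was used most recently, up to and including slot $t$. Put $b_t=1$ if neither has been used. We reveal $s^{b_t}_t$ in every slot, which determines all rewards that the algorithm observes. If $b_t\ne k$, then $\bn(t)\ne\ba^k$. If $b_t\ne b_{t-1}$ for some $t\ge2$, then some user switches in slot $t$.

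A \emph{walk of order $j$} \cite{DDKP} occupies $L=2^j$ slots, numbered $1,\dots,L$. It is defined by $W_0=0$ and $W_i=W_{\pi(i)}+\xi_i$. Here $\pi(i)$ is $i$ minus the largest power of 2 dividing $i$, and the $\xi_i$ are independent centered Gaussians of variance $1/(j+1)$. By \cite[Lemma 2]{DDKP}, each $W_i$ is a sum of at most $j+1$ increments, and each slot lies in at most $j+1$ of the intervals $(\pi(i),i]$. In particular $P(|W_i|>2)\le0.05$. The next lemma is the information bound of \cite{DDKP}, adapted to our setting.

\begin{lemma}\label{lem:kl}
Suppose that on a segment $W$ is a fresh walk of order $j$ and $\epsilon_t=\epsilon$. The segment contributes at most
\[
2\epsilon^2(j+1)^2\,E_-\big[\text{number of changes in }(1,b_1,\dots,b_L)\big]
\]
to the divergence $\mathrm{KL}(P_-\|P_+)$ between the laws of the history.
\end{lemma}
\begin{IEEEproof}
Put $b_0=1$ and let observation 0 equal 0. Given the past and $b_i$, observation $i$ minus observation $\pi(i)$ is Gaussian with variance $1/(j+1)$ and mean $\chi\epsilon(b_i-b_{\pi(i)})$. In the chain rule, slot $i$ thus contributes $2\epsilon^2(j+1)P_-(b_i\ne b_{\pi(i)})$. Each change of $b$ lies in at most $j+1$ intervals $(\pi(i),i]$.
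\end{IEEEproof}

\subsection{The threshold and the exponent}

\begin{theorem}\label{thm:lower}
For every $H\in(1/2,1)$ there are two stationary ergodic instances that satisfy Assumptions \ref{as:unique} and \ref{as:H}, with $\delta\ge3c_1/4$, such that every algorithm has, for all $T\ge4$,
\[
R_-(T)+R_+(T)\ge c_H\min\{1,C_{swc}\}\,\frac{T^{2H-4/3}}{\log^{2/3}T}.
\]
Moreover, the expected numbers of slots $t\le T$ with $\bn(t)\ne\bn^*$ in the two instances sum to at least $c_HT^{2H-1}$.
\end{theorem}
\begin{IEEEproof}
\emph{Construction.} Put $\gamma=2-2H$ and $\lambda_j=\lambda2^{-j(1+\gamma)}$, where $\lambda>0$ is chosen so that $\sum_{j\ge1}2^{j+2}\lambda_j=1/2$. For $j\ge1$ and $x\in\mathbb Z$, declare the interval $[x,x+2^{j+1})$, of order $j$, \emph{active} with probability $\lambda_j$, and attach to it a walk of order $j$. All these choices are independent.

In a slot covered by no active interval, put $(W_t,\epsilon_t)=(0,1)$. Any other slot is almost surely covered by finitely many. It is governed by the longest, and by the earliest of these in case of a tie. On the first half of the governing interval, put $(W_t,\epsilon_t)=(0,0)$. On the second half, let $W$ be its walk and put
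\[
\epsilon_t=\epsilon(j):=\tfrac18\,2^{-j/3}(j+1)^{-2/3}.
\]
The process is a shift-equivariant function of an i.i.d.\ sequence, so it is stationary and ergodic. A slot is uncovered with probability at least $3/4$, so $\delta\ge3c_1/4$.

Take two slots at distance $g\ge1$, and recompute their rewards ignoring all intervals that contain both. The recomputed rewards are independent. They differ from the original ones with probability at most
\[
\sum_{j:\,2^{j+1}>g}2^{j+1}\lambda_j\le c_Hg^{-\gamma}.
\]
Covariances at lag $g$ are therefore $O(g^{-\gamma})$, and Assumption \ref{as:H} holds.

\emph{Regret.} Choose $L=2^j$ with $2L\le T<4L$. For $x=2-L,\dots,1$, let $\mathcal E_x$ be the event that $[x,x+2L)$ is active and no other active interval of order at least $j$ meets $[1,2L]$. At most $2^{j'+2}$ intervals of each order $j'\ge j$ meet $[1,2L]$, so $P(\mathcal E_x)\ge\lambda_j/2$. These $L$ events are disjoint, and their total probability is at least $\lambda L^{-\gamma}/2$.

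Condition on $\mathcal E_x$. The two instances coincide in slots $1,\dots,x+L-1$, and the whole walk then falls within the horizon. Put $z=(L/(j+1))^{2/3}\ge1$, and let $\nu$ be the conditional expectation of $m_{swc}(T)$ under $\chi=-1$. If $\nu\ge z$, the conditional regret under $\chi=-1$ is at least $C_{swc}z$.

Otherwise, by Lemma \ref{lem:kl}, the divergence up to the end of the walk is at most
\[
2\epsilon(j)^2(j+1)^2(1+\nu)=\frac{1+\nu}{32z}\le\frac1{16}.
\]
By Lemma \ref{lem:tools}(d), $P_-(b_t=2)+P_+(b_t=1)\ge3/4$ in each slot of the walk. Discarding the event $|W_t|>2$ in both instances, the two conditional regrets sum to at least
\[
c_1\epsilon(j)L\,(3/4-0.1)\ge c_1z/16 .
\]
Summing over $x$ gives
\[
R_-(T)+R_+(T)\ge\tfrac12\lambda L^{-\gamma}z\min\{C_{swc},c_1/16\}.
\]
This is the first claim, since $2/3-\gamma=2H-4/3$.

\emph{Suboptimal slots.} For the $L/2$ largest values of $x$, the instances coincide on $\mathcal E_x$ in the first $L/2$ slots. There the allocation has the same law under both signs, and it is suboptimal for at least one of them. The two expected numbers thus sum to at least $(L/2)^2\lambda_j/2=\lambda L^{2H-1}/8$.
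\end{IEEEproof}

The two instances do not depend on $T$. For $H>2/3$, every algorithm therefore has polynomial regret on one fixed instance for infinitely many $T$.

\subsection{Dependence on the gap}

The factor $\delta^{-2}$ in the logarithmic term is needed already for $H=1/2$.

\begin{theorem}\label{thm:gap}
There are pairs of stationary instances that satisfy Assumptions \ref{as:unique} and \ref{as:H} with $H=1/2$, have arbitrarily small gaps, and have the following property. If an algorithm has $R_-(T)+R_+(T)\le T^{o(1)}$, then
\[
\liminf_{T\to\infty}\frac{R_-(T)}{\log T}\ge\frac{c\min\{1,C_{swc}\}}{\delta^2\log^2(2/\delta)},
\]
where $\delta$ is the normalized gap for $\chi=-1$.
\end{theorem}
\begin{IEEEproof}
Fix $L=2^j$ and $\epsilon_t=\epsilon=1/L$. Tile $\mathbb Z$ by segments of length $L$ with a uniform random offset, and put independent walks of order $j$ on them. Then $0.95c_1\epsilon\le\delta\le\epsilon$. Given the offset, the complete segments contribute independent centered terms of size at most $L$ to $D_t$, and the incomplete ones contribute at most $2L$. Hence $E[D_t^2]\le10L^2t$.

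Reveal the offset. Reveal also the values of $W$ that precede slot 1 in the first segment, treating $b$ as 1 there. Let $U_k$ be the number of complete segments in $[1,T]$ whose first slot has $b=k$. Then $U_1+U_2\ge T/L-2$.

Suppose a segment starts in a suboptimal allocation. Either some user switches during it, or that allocation is held throughout. By Markov's inequality, with conditional probability at least $0.9$, at least half of its slots have $|W_t|\le2$. So its conditional expected cost is at least $c_2=0.9\min\{C_{swc},c_1/2\}$. Therefore
\[
R_-(T)\ge c_2E_-[U_2],\qquad R_+(T)\ge c_2E_+[U_1],\qquad R_-(T)\ge c_2E_-[m_{swc}(T)].
\]
By Lemma \ref{lem:kl}, the divergence $\kappa$ of the histories up to time $T$ satisfies
\[
\kappa\le2\epsilon^2(j+1)^2\big(2+E_-[U_2]+E_-[m_{swc}(T)]\big)\le4\epsilon^2(j+1)^2\big(1+R_-(T)/c_2\big).
\]
Lemma \ref{lem:tools}(d), applied to the event $\{U_2\ge U_1\}$, gives
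\[
R_-(T)+R_+(T)\ge c_2(T/L-2)e^{-\kappa}/4 .
\]
Hence $\kappa\ge(1-o(1))\log T$, and $\liminf R_-(T)/\log T\ge c_2/(4\epsilon^2(j+1)^2)$. Finally, $\epsilon\le c\,\delta$ and $j+1\le\log_2(2/\delta)$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison of constants}

The coefficient of $\log T$ in \cite[Theorems 1 and 2]{TL} is at least $4(1+C_{swc})M^3N'/\Delta_{\min}^2$, where $N'$ is the length of the exploration sequences. The general construction given there has $N'=K^M$, and any construction has $N'\ge KM$. Our coefficient is
\[
O\Big(\big((1+C_{swc})KM^2+C_{cmp}\big)\frac{M^2\log N}{\Delta_{\min}^2}\Big),\qquad\log N\le\min\{K,M\}\log(K+M).
\]
Apart from the computation term, this is within a factor $O(\log N)$ of the smallest value their bound can take. It involves no eigenvalue gap and no state-space size. DLLM does optimize more often than DLOE, and we have not tried to make the absolute constants small. Theorem \ref{thm:gap} concerns the whole class with $H=1/2$. We do not claim an optimal coefficient for i.i.d.\ rewards, or an optimal dependence on $K$ and $M$.

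\subsection{Remaining cases}

The lower bounds use a positive switching cost and correlated resources. The upper bounds hold without either, but the threshold may be larger for independent resources or free switching. At $H=2/3$ we do not know whether $\log^4T$ can be reduced to $\log T$. Our logarithmic bounds need a unique optimum. This matches \cite[Theorems 1 and 2]{TL}, but the results of \cite{TL} for user-specific rewards allow ties, while Theorem \ref{thm:specific} does not.

\section{Conclusion}\label{sec:conc}

Decentralized users can share resources with logarithmic regret, including switching and computation costs, without prior statistical knowledge and under long-range dependence. With a positive switching cost this is possible for every Hurst exponent below $2/3$, and impossible in general for every exponent above it. In the latter range the optimal regret is $T^{2H-4/3}$ up to logarithmic factors. One algorithm attains all of these rates.

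\begin{thebibliography}{99}
\bibitem{TL} C. Tekin and M. Liu, ``Online learning in decentralized multiuser resource sharing problems,'' arXiv:1210.5544, 2012.
\bibitem{WTSW} W. Willinger, M. Taqqu, R. Sherman, and D. Wilson, ``Self-similarity through high-variability: Statistical analysis of Ethernet LAN traffic at the source level,'' \emph{IEEE/ACM Trans. Netw.}, vol. 5, 1997.
\bibitem{BPsurvey} E. Boursier and V. Perchet, ``A survey on multi-player bandits,'' \emph{J. Mach. Learn. Res.}, vol. 25, 2024.
\bibitem{SIC} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.
\bibitem{DPE} P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo, ``Optimal algorithms for multiplayer multi-armed bandits,'' in \emph{AISTATS}, 2020.
\bibitem{MV} A. Magesh and V. V. Veeravalli, ``Decentralized heterogeneous multi-player multi-armed bandits with non-zero rewards on collisions,'' arXiv:1910.09089.
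\bibitem{TL2} C. Tekin and M. Liu, ``Online learning of rested and restless bandits,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{LLZ} H. Liu, K. Liu, and Q. Zhao, ``Learning in a changing world: Restless multiarmed bandit with unknown dynamics,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{AR} J. Audiffren and L. Ralaivola, ``Stationary mixing bandits,'' arXiv:1406.6020, 2014.
\bibitem{GK} S. Gr\"unew\"alder and A. Khaleghi, ``Approximations of the restless bandit problem,'' \emph{J. Mach. Learn. Res.}, vol. 20, 2019.
\bibitem{ZBC} O. Zadorozhnyi, G. Blanchard, and A. Carpentier, ``Restless dependent bandits with fading memory,'' arXiv:1906.10454, 2019.
\bibitem{BS} S. Bubeck and A. Slivkins, ``The best of both worlds: Stochastic and adversarial bandits,'' in \emph{COLT}, 2012.
\bibitem{AC} P. Auer and C.-K. Chiang, ``An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits,'' in \emph{COLT}, 2016.
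\bibitem{SS} Y. Seldin and A. Slivkins, ``One practical algorithm for both stochastic and adversarial bandits,'' in \emph{ICML}, 2014.
\bibitem{DDKP} O. Dekel, J. Ding, T. Koren, and Y. Peres, ``Bandits with switching costs: $T^{2/3}$ regret,'' in \emph{STOC}, 2014; arXiv:1310.2997.
\bibitem{Gan} C. Gan, ``Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret,'' arXiv:2611.29438, 2026.
\bibitem{RSC} C. Rouyer, Y. Seldin, and N. Cesa-Bianchi, ``An algorithm for stochastic and adversarial bandits with switching costs,'' in \emph{ICML}, 2021.
\bibitem{AAKL} I. Amir, G. Azov, T. Koren, and R. Livni, ``Better best of both worlds bounds for bandits with switching costs,'' in \emph{NeurIPS}, 2022.
\bibitem{FlipFlop} S. de Rooij, T. van Erven, P. Gr\"unwald, and W. Koolen, ``Follow the leader if you can, hedge if you must,'' \emph{J. Mach. Learn. Res.}, vol. 15, 2014.
\bibitem{AK} B. Awerbuch and R. Kleinberg, ``Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches,'' in \emph{STOC}, 2004.
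\bibitem{Hajek} B. Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol. 14, 1982.
\bibitem{Cox} D. R. Cox, ``Long-range dependence: A review,'' in \emph{Statistics: An Appraisal}. Iowa State Univ. Press, 1984.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning, and Games}. Cambridge Univ. Press, 2006.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\end{thebibliography}

\end{document}
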